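\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,bm,hyperref}
\usepackage[margin=1in]{geometry}

\def\va{{\bm a}}\def\vb{{\bm b}}\def\vc{{\bm c}}\def\vd{{\bm d}}\def\ve{{\bm e}}
\def\vm{{\bm m}}\def\vs{{\bm s}}\def\vu{{\bm u}}\def\vv{{\bm v}}\def\vx{{\bm x}}\def\vy{{\bm y}}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}\newcommand{\cS}{\mathcal S}\newcommand{\cK}{\mathcal K}
\newcommand{\opt}{\mathrm{opt}}\newcommand{\op}{\mathrm{op}}\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\tail}{tail}\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\Round}{Round}
\renewcommand{\top}{{\mathsf T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\allowdisplaybreaks

\title{Continuous Approximation Algorithms for\\ Orthogonal Non-negative Matrix Factorization}
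\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal non-negative matrix factorization (ONMF) approximates a non-negative $m\times n$ matrix $M$ by a product $AW$ of non-negative factors, one or both of which are orthogonal. It is a form of clustering, and the known approximation algorithms jump when the input crosses a decision boundary. We ask whether $AW$ can instead be a continuous function of $M$, and at what cost in squared Frobenius error. When both factors are orthogonal and the inner dimension is unrestricted, we show that the optimal approximation ratio of continuous algorithms is exactly $1/\sin^2(\pi/8)=4+2\sqrt2\approx 6.83$. We come within $\varepsilon$ of this ratio by a deterministic polynomial-time algorithm whose Lipschitz constant is $O(1/\varepsilon^2)$, independently of $m$ and $n$. For comparison, the discontinuous algorithm of Charikar and Hu guarantees $1/\sin^2(\pi/12)\approx14.93$. For inner dimension $k<\min\{m,n\}$, the optimal ratio of continuous algorithms lies between $k$ and $k+O(1)$, and it drops to a constant if the output may have inner dimension $2k$. When only one factor is orthogonal and $2\le k<n$, no continuous algorithm has a finite ratio.
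\end{abstract}

\section{Introduction}
A low-rank factorization $M\approx AW$, with $A$ of size $m\times k$ and $W$ of size $k\times n$, is often computed so that its $k$ components can be read as parts of the data. Orthogonal non-negative matrix factorization (ONMF) is designed for this purpose \citep{ding}. Both factors are non-negative. In the \emph{single-factor} setting the rows of $W$ are orthogonal, and in the \emph{double-factor} setting the columns of $A$ are orthogonal as well. Orthogonal non-negative vectors have disjoint supports, so a solution clusters the columns of $M$, or its rows and columns together.

\citet{ch} gave constant-factor approximation algorithms for both settings under the error $\|M-AW\|_F^2$. They observed that the double-factor problem with unrestricted $k$ is a soft form of bipartite correlation clustering, and for this case they obtained the ratio $1/\sin^2(\pi/12)$. Their algorithm gives each row to the cluster with the strongest claim on it. An arbitrarily small change in $M$ can therefore cause a large change in $AW$.

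Such jumps look unavoidable, since a row must at some point leave one cluster for another. However, ONMF offers a way out that hard clustering does not. A row can fade to zero in its old cluster and then grow in the new one, and a whole cluster can fade out before it is merged or split. This suggests the following question.
\begin{quote}
\emph{Can a near-optimal ONMF depend continuously on the data? If so, how much accuracy is lost, and how sensitive must the output be in high dimension?}
\end{quote}
We ask for continuity of the product $AW$, so that scaling or relabeling the factors plays no role. Our lower bounds then also apply to algorithms with continuous factors.

\paragraph{Our Results}
Our main result concerns the double-factor setting with $k\ge\min\{m,n\}$. For every $\varepsilon\in(0,1]$, we give a polynomial-time $(4+2\sqrt2+\varepsilon)$-approximation algorithm $F$ such that
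\[
\|F(M)-F(M')\|_F\le O(1/\varepsilon^2)\,\|M-M'\|_F\qquad\text{for all non-negative }M,M'
\]
(Theorem~\ref{thm:main}). The hidden constant is absolute, and no separation or noise assumption is made. The ratio cannot be improved: every continuous algorithm, whatever its running time, has ratio at least $4+2\sqrt2$ (Theorem~\ref{thm:lower}).

For $k<\min\{m,n\}$, we determine the optimal ratio of continuous algorithms up to an additive constant: it lies between $k$ and $k+O(1)$. If the output may have inner dimension $\ell$, where $k\le\ell<\min\{m,n\}$, the optimal ratio is $\Theta\big(\frac{\ell+1}{\ell+1-k}\big)$ (Theorem~\ref{thm:rank}).

The single-factor setting has the simpler approximation algorithm in \citet{ch}, but it is the unstable one. For $2\le k<n$, no continuous algorithm has a finite ratio, and with inner dimension $\ell$ the ratio is still at least $n/(2\ell)-1$ (Theorem~\ref{thm:single}). Thus it is the second orthogonality constraint that makes stability possible.

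\paragraph{Block Structure of Solutions}
Let $\cS_k$ and $\cB_k$ be the sets of feasible products $AW$ in the single-factor and double-factor settings. A non-negative matrix is in $\cS_k$ exactly when its columns lie on at most $k$ rays. It is in $\cB_k$ exactly when it is a sum of at most $k$ \emph{blocks}, no two of which share a row or a column. Here a block is a rank-one matrix that is positive on a combinatorial rectangle and zero elsewhere. Passing to a submatrix preserves both properties.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_\op$ for the spectral norm. We put $\opt_k(M)=\min_{B\in\cB_k}\|M-B\|^2$, and we write $\cB$ and $\opt(M)$ when $k=\min\{m,n\}$. We identify an algorithm with the map $F$ on $\R_{\ge0}^{m\times n}$ that it computes. We say that $F$ has \emph{ratio $C$ against} a set $\mathcal T$ if $\|M-F(M)\|^2\le C\min_{B\in\mathcal T}\|M-B\|^2$ for all $M$. A map with a finite ratio fixes every point of $\mathcal T$.

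\paragraph{Connection to Bipartite Correlation Clustering}
A binary $M$ is an instance of correlation clustering \citep{bbc} on a complete bipartite graph, and the binary members of $\cB$ are its clusterings. Theorem~\ref{thm:main} gives a deterministic constant-factor \emph{soft} clustering that moves by $O(t)$ in squared norm when any $t$ edge labels are flipped. In geometric terms, replacing negative entries by zero and then applying $F$ retracts $\R^{m\times n}$ onto the non-convex set $\cB$, with an absolute Lipschitz constant.

\paragraph{Open Questions}
We do not know whether the infimum $4+2\sqrt2$ is attained, or whether the Lipschitz constant must grow as $\varepsilon\to0$. For $\ell>k$, the leading terms of our upper and lower bounds differ by a factor of two. Our algorithm solves a large semidefinite program and is much slower than that of \citet{ch}, so a fast algorithm with the same stability would be useful.

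\paragraph{Related Work}
ONMF was introduced by \citet{ding}. \citet{pompili} related the single-factor problem to a weighted spherical $k$-means problem, and \citet{asteris} gave an approximation scheme for constant $k$. The closest work is \citet{ch}. We take from it the plan of weighting normalized columns by their squared lengths, discarding weight until closeness in angle becomes transitive, and averaging within the resulting groups. They remove all angles in $[\pi/6,\pi/3]$ and then use the triangle inequality. We only need to remove the single angle $\pi/4$. To our knowledge, continuity of ONMF algorithms has not been studied before.

Lipschitz algorithms for graph problems were introduced by \citet{ky}. The method of adding a strongly convex regularizer to a relaxation and rounding the result stably appears there, and \citet{lvyz} develop it with weighted quadratic regularizers. Our first step follows this method. \citet{yi} study the related notion of average sensitivity for Euclidean $k$-clustering. These works use randomized algorithms and compare output distributions, whereas our maps are deterministic. Our relaxation uses local distributions in the style of \citet{sa}, which were applied to correlation clustering by \citet{cln}.

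Deterministic Lipschitz clustering of finite sets, in the Hausdorff metric, is studied by \citet{kovalev}. \citet{bz} obtain a Lipschitz retraction onto rank-one positive semidefinite matrices by subtracting the second eigenvalue, and Section~\ref{sec:rank} uses soft thresholding in the same spirit. Topological lower bounds for continuous approximation schemes have a long history; see \citet{dhm}.

\section{Projections and Zeros of Continuous Maps}
Our upper bounds use two elementary facts. The first says that a weighted projection is stable under changes in both the target and the weights. It is proved in Appendix~\ref{app:projection}.
\begin{fact}\label{fact:projection}
Let $\cK$ be a compact convex subset of a finite product of Euclidean spaces indexed by $\alpha$. Let $z$ minimize $\sum_\alpha w_\alpha^2\|z_\alpha-c_\alpha\|^2$ over $\cK$, where $w_\alpha\ge0$, and let $z'$ be a minimizer for weights $w'$ and targets $c'$. Suppose that $\|z_\alpha-c_\alpha\|$ and $\|z'_\alpha-c'_\alpha\|$ are at most $\Gamma$ for all $\alpha$. Then, with $\bar w_\alpha=\max\{w_\alpha,w'_\alpha\}$,
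\[
\Big(\sum_\alpha \bar w_\alpha^2\|z_\alpha-z_\alpha'\|^2\Big)^{1/2}\le\Big(\sum_\alpha \bar w_\alpha^2\|c_\alpha-c'_\alpha\|^2\Big)^{1/2}+2\Gamma\|w-w'\|.
\]
\end{fact}
\begin{fact}\label{fact:local}
Let $F$ be defined on a convex set. If every $x$ has a neighborhood in which $\|F(x')-F(x)\|\le L\|x'-x\|$, then $F$ is $L$-Lipschitz.
\end{fact}
Indeed, $F$ is continuous, so a segment starting at $x$ has a last point $x'$ that satisfies the inequality. The hypothesis at $x'$ forces $x'$ to be the end of the segment.

Our lower bounds use three classical theorems \citep[see][]{kulpa,matousek}.
\begin{itemize}
\item \emph{Poincar\'e--Miranda.} Let $\psi:[0,T]^k\to\R^k$ be continuous, with $\psi_j\le0$ on $\{s_j=0\}$ and $\psi_j\ge0$ on $\{s_j=T\}$ for every $j$. Then $\psi$ has a zero.
\item \emph{Brouwer.} A continuous self-map of a simplex that sends each face into itself is onto.
\item \emph{Borsuk--Ulam.} A continuous map from the sphere $S^r$ to $\R^r$ takes the same value at some two antipodal points.
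\end{itemize}
Throughout, $s_+=\max\{s,0\}$ and $\ramp(s)=\min\{s_+,1\}$.

\section{Single-factor Orthogonality}
With one orthogonal factor, two clusters may be almost parallel. A column lying between them then has a tiny error in either one, so it is too expensive to let it fade out.
\begin{theorem}\label{thm:single}
Let $m,k\ge2$.
\begin{enumerate}
\item If $k<n$, no continuous map into $\cS_k$ has a finite ratio against $\cS_k$.
\item For every $\ell\ge1$, a continuous map into $\cS_\ell$ with ratio $C$ against $\cS_k$ has $C\ge n/(2\ell)-1$.
\end{enumerate}
\end{theorem}
We prove the first part here and the second in Appendix~\ref{app:single}. Both use inputs supported on the first two rows. The \emph{slope} of a column is its second coordinate divided by its first.
\begin{proof}[Proof of part 1]
Suppose the ratio is $C<\infty$, and choose $\theta>0$ with $\sqrt C\,\theta\le1/2$. Take $k$ heavy columns $H\cdot(1,j\theta)$ for $j=0,\dots,k-1$, and one light column $(1,y\theta)$ with $y\in[0,1]$. All other columns are zero. The optimal error is at most $\theta^2$, so each output entry is within $1/2$ of the input entry.

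For large $H$, the heavy output columns therefore have slopes within $\theta/3$ of $0,\theta,\dots,(k-1)\theta$, and they occupy all $k$ rays. The light output column has first coordinate at least $1/2$, so its slope is continuous in $y$. The input is in $\cS_k$ at $y=0$ and $y=1$, so this slope runs from $0$ to $\theta$. At some point it equals $\theta/2$, which requires one more ray.
\end{proof}

\section{Double-factor Orthogonality}
In this section the inner dimension is unrestricted. We put
\[
\tau=\sin^2(\pi/8),\qquad\text{so that}\qquad 1-2\tau=1/\sqrt2\quad\text{and}\quad 1/\tau=4+2\sqrt2.
\]
For a column $\vm_i$ of $M$, let $r_i=\|\vm_i\|$, $\vd_i=\vm_i/r_i$ and $D_i=\vd_i\vd_i^\top$. If $r_i=0$, we set $\vd_i=\bm0$.

\subsection{Intuition}
Consider two unit columns at angle $\pi/4$. We can merge them by turning each through $\pi/8$ towards the other. We can also make them orthogonal by turning each through $\pi/8$ away from the other. Either choice costs $\tau$ per column. A continuous algorithm must get from one choice to the other, and we will see that it has to pass through the zero matrix, which costs $1$ per column. This is the source of the ratio $1/\tau$.

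To match this ratio, we compute a stable fractional solution and fade out the columns whose fractional relative error reaches $\tau$. The remaining columns are never at angle exactly $\pi/4$. Hence the relation ``angle less than $\pi/4$'' does not change among them under small perturbations.

The difficulty is that this relation must also be transitive. Otherwise a tiny new column could bridge two large clusters. The triangle inequality does not help, because we have no margin around $\pi/4$. Instead, we extend the quality of the fractional solution to a function $g$ on the whole sphere that is positive at the remaining columns. It satisfies $g''+16g\le0$ along great circles, and comparison with $\cos4s$ yields transitivity at precisely the angle we need.

\subsection{Algorithm}\label{sec:algorithm}
Fix a parameter $\eta\in(0,1/100]$.

\subsubsection*{Step 1: A Regularized Relaxation}
Each column $i$ has a symmetric $m\times m$ matrix variable $P_i$ and a vector variable $\vx_i=(x_{hi})_h\in[0,1]^m$. In an integral solution, $P_i=\va\va^\top$ for the unit direction $\va$ of the cluster of $i$, and $\vx_i$ is the indicator of the support of $\va$.

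For every set $I$ of one, two or three columns and every partition $\pi$ of $I$, there is a variable $p_\pi\ge0$. For every part $J\in\pi$, there is an $m\times m$ matrix variable $X_{\pi,J}\succeq0$. Let $\pi(i)$ be the part containing $i$, and let $p_{ij}$ be the variable of the one-part partition of $\{i,j\}$. In the following constraints, sums over $\pi$ range over the partitions of one set $I$:
\begin{gather}
\sum_\pi p_\pi=1,\qquad \tr X_{\pi,J}\le p_\pi,\qquad \sum_{J\in\pi}X_{\pi,J}\preceq p_\pi\Id,\qquad P_i=\sum_\pi X_{\pi,\pi(i)}\quad(i\in I),\label{eq:local}\\
P_i\preceq\diag(\vx_i),\qquad x_{hi}+x_{hj}\le1+p_{ij}\quad(i\ne j).\label{eq:rows}
\end{gather}
The feasible set $\cK$ is compact and convex, and it does not depend on $M$. Define the \emph{fractional error} of column $i$ as $t_i=1-\vd_i^\top P_i\vd_i\in[0,1]$. We find a point $z\in\cK$ minimizing
\begin{equation}\label{eq:objective}
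\sum_i r_i^2t_i+\eta\Big(\sum_i r_i^2\|P_i-D_i\|^2+\sum_{h,i}M_{hi}^2(1-x_{hi})^2\Big).
\end{equation}

\subsubsection*{Step 2: Fade and Group}
Let $\gamma_i=\ramp((\tau-t_i)/\eta)$. Column $i$ \emph{survives} if $\gamma_i>0$, that is, if $t_i<\tau$. Zero columns have $t_i=1$ and do not survive. We put two survivors in the same \emph{group} when their angle is less than $\pi/4$. Lemma~\ref{lm:transitive} below shows that this is an equivalence relation.

\subsubsection*{Step 3: Trim and Average}
Let $\chi_{hi}=\ramp((x_{hi}-3/4)/\eta)$. Let $\tilde\vd_i$ be $\vd_i$ with its $h$-th coordinate multiplied by $\chi_{hi}$, for every $h$. For each group $J$, set
\[
\vc_J=\frac{\sum_{i\in J}\gamma_i^2r_i^2\,\tilde\vd_i}{\sum_{i\in J}\gamma_i^2r_i^2}.
\]
The $i$-th output column is $\gamma_i^2r_i\vc_J$ if $i\in J$, and it is zero if $i$ does not survive.

Steps 2 and 3 make sense for every $z\in\cK$, and we call their result $\Round(M,z)$. The output $F(M)$ is $\Round(M,z)$ for a minimizer $z$ of \eqref{eq:objective}. We will see that it does not depend on which minimizer is chosen.

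\subsection{Analysis}
\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1]$ and $\eta=\varepsilon/100$. The map $F$ takes values in $\cB$, has ratio $4+2\sqrt2+\varepsilon$ against $\cB$, and is $O(1/\varepsilon^2)$-Lipschitz, with an absolute hidden constant. For rational $M$ and $\varepsilon$, a member of $\cB$ within distance $\beta$ of $F(M)$ can be computed deterministically in time polynomial in the input length and $\log(1/\beta)$.
\end{theorem}
\begin{theorem}\label{thm:lower}
Let $m,n,k\ge2$. A continuous map into $\cB$ with ratio $C$ against $\cB_k$ has $C\ge4+2\sqrt2$.
\end{theorem}

Theorem~\ref{thm:main} rests on three lemmas, which hold for every $z\in\cK$. The first two are proved in Appendices~\ref{app:pair} and~\ref{app:transitive}.
\begin{lemma}\label{lm:pair}
Let $i\neq j$ be survivors at angle $\theta$. Then $\theta\ne\pi/4$, and $\theta<\pi/4$ if and only if $p_{ij}>1/2$. If $\theta<\pi/4$, then $1-\cos\theta\le t_i+t_j$.
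\end{lemma}
\begin{lemma}\label{lm:transitive}
If $i,j,l$ are survivors with $\angle(\vd_i,\vd_j)<\pi/4$ and $\angle(\vd_j,\vd_l)<\pi/4$, then $\angle(\vd_i,\vd_l)<\pi/4$.
\end{lemma}
For two pairs $(M,z)$ and $(M',z')$, define
\[
\dist(z,z')^2=\sum_i\max\{r_i,r'_i\}^2\|P_i-P_i'\|^2+\sum_{h,i}\max\{M_{hi},M'_{hi}\}^2(x_{hi}-x'_{hi})^2.
\]
The third lemma, proved in Appendix~\ref{app:stable}, says that rounding is stable.
\begin{lemma}\label{lm:stable}
Fix $(M,z)$. Whenever $\|M-M'\|+\dist(z,z')$ is small enough,
\[
\|\Round(M,z)-\Round(M',z')\|\le O(1/\eta)\big(\|M-M'\|+\dist(z,z')\big),
\]
where the hidden constant is absolute.
\end{lemma}
We also use the inequality
\begin{equation}\label{eq:direction}
\max\{r_i,r_i'\}\,\|D_i-D_i'\|\le\sqrt2\,\|\vm_i-\vm_i'\|.
\end{equation}
It is clear if either column is zero. For non-zero columns at angle $\theta$, it follows from $\|D_i-D'_i\|=\sqrt2\sin\theta$ and $\|\vm_i-\vm_i'\|\ge\max\{r_i,r_i'\}\sin\theta$.

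\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Feasibility.} If the $h$-th coordinate of $\vc_J$ is positive, then some $i\in J$ has $x_{hi}>3/4$. Two survivors $i,j$ with this property have $p_{ij}>1/2$ by \eqref{eq:rows}, so they are in the same group by Lemma~\ref{lm:pair}. Thus the vectors $\vc_J$ have disjoint supports, and $\Round(M,z)\in\cB$.

\emph{The value of the relaxation.} Take an optimal $B^*\in\cB$. There are non-negative unit vectors $\va_1,\va_2,\dots$ with disjoint supports, and an assignment $\phi$, such that the $i$-th column of $B^*$ is a multiple of $\va_{\phi(i)}$. Zero columns are assigned arbitrarily. For each $I$, give weight $p_\pi=1$ to the partition induced by $\phi$. Let the matrices of its parts be the corresponding $\va_s\va_s^\top$, and let $\vx_i$ indicate the support of $\va_{\phi(i)}$. With all other $p_\pi$ and $X_{\pi,J}$ equal to zero, this is a point of $\cK$.

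Let $t_i^*$ be its fractional errors. Then $r_i^2t_i^*$ is the squared distance from $\vm_i$ to the line through $\va_{\phi(i)}$, so $\sum_ir_i^2t^*_i\le\opt(M)$. At this point we also have $r_i^2\|P_i-D_i\|^2=2r_i^2t_i^*$ and $\sum_hM_{hi}^2(1-x_{hi})^2\le r_i^2t_i^*$. Hence a minimizer of \eqref{eq:objective} satisfies
\begin{equation}\label{eq:value}
\sum_ir_i^2t_i\le(1+3\eta)\,\opt(M).
\end{equation}

\emph{The cost of rounding.} From $P_i\preceq\diag(\vx_i)$ we get $\sum_hd_{hi}^2(1-x_{hi})\le t_i$, where $d_{hi}$ is the $h$-th coordinate of $\vd_i$. Also, $\chi_{hi}<1$ implies $1-x_{hi}>1/4-\eta$. Therefore
\begin{equation}\label{eq:trim}
\|\vd_i-\tilde\vd_i\|^2\le\frac{t_i}{1/4-\eta}\le4.2\,t_i.
\end{equation}
Fix a group $J$. Put $q_i=\gamma_i^2r_i^2$, $q=\sum_{i\in J}q_i$ and $\bar\vc=\sum_{i\in J}q_i\vd_i/q$. By the center-of-mass identity,
\begin{align}
\sum_{i\in J}q_i\|\vd_i-\vc_J\|^2
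&=\frac1q\sum_{i,j\in J}q_iq_j\big(1-\langle\vd_i,\vd_j\rangle\big)+q\|\bar\vc-\vc_J\|^2\nonumber\\
&\le\frac1q\sum_{i,j\in J}q_iq_j(t_i+t_j)+\sum_{i\in J}q_i\|\vd_i-\tilde\vd_i\|^2
\le6.2\sum_{i\in J}q_it_i.\label{eq:group}
\end{align}
The first inequality uses Lemma~\ref{lm:pair} and convexity, and the second uses \eqref{eq:trim}. By convexity again, the error of a column $i\in J$ is
\[
r_i^2\big\|(1-\gamma_i^2)\vd_i+\gamma_i^2(\vd_i-\vc_J)\big\|^2\le(1-\gamma_i^2)r_i^2+q_i\|\vd_i-\vc_J\|^2.
\]
A column that does not survive has error $r_i^2=(1-\gamma_i^2)r_i^2$. Whenever $\gamma_i<1$, we have $t_i>\tau-\eta$. Since $6.2<1/\tau$, \eqref{eq:group} and \eqref{eq:value} give
\[
\|M-F(M)\|^2\le\sum_ir_i^2t_i\Big(\frac{1-\gamma_i^2}{\tau-\eta}+6.2\gamma_i^2\Big)\le\frac{1+3\eta}{\tau-\eta}\,\opt(M)\le\Big(\frac1\tau+100\eta\Big)\opt(M).
\]

\emph{The Lipschitz bound.} Let $\Lambda=1+1/(2\eta)$. Up to a term that does not depend on $z$, the objective \eqref{eq:objective} equals
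\begin{equation}\label{eq:projection}
\eta\Big(\sum_ir_i^2\|P_i-\Lambda D_i\|^2+\sum_{h,i}M_{hi}^2(x_{hi}-1)^2\Big).
\end{equation}
Apply Fact~\ref{fact:projection} to the image of $\cK$ in the variables $P_i,x_{hi}$, with weights $r_i,M_{hi}$ and $\Gamma=\Lambda+1$. Using \eqref{eq:direction}, any minimizers $z,z'$ for inputs $M,M'$ satisfy
\[
\dist(z,z')\le\big(\sqrt2\Lambda+2\sqrt2(\Lambda+1)\big)\|M-M'\|=O(1/\eta)\|M-M'\|.
\]
Taking $M'=M$ in Lemma~\ref{lm:stable} shows that $F$ is well defined. Lemma~\ref{lm:stable} and Fact~\ref{fact:local} then show that $F$ is $O(1/\eta^2)$-Lipschitz.

\emph{Running time.} The program has polynomial size. It has a point satisfying all inequalities with inverse-polynomial slack: take $p_\pi$ uniform over the partitions of each $I$, $X_{\pi,J}=p_\pi\Id/(4m)$ and $x_{hi}=1/2$. So the ellipsoid method \citep{gls} finds a feasible $\tilde z$ whose objective is within $\zeta$ of the minimum, in time polynomial in the input length and $\log(1/\zeta)$. By \eqref{eq:projection} and the optimality of $z$, we have $\eta\dist(z,\tilde z)^2\le\zeta$. Applying Lemma~\ref{lm:stable} and Fact~\ref{fact:local} along the segment from $z$ to $\tilde z$, we find that $\Round(M,\tilde z)\in\cB$ is within $O(\sqrt{\zeta/\eta^3})$ of $F(M)$. The supports and groups are determined by exact comparisons, and the factors can then be evaluated to any precision.
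\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $F$ be such a map. We use inputs supported on the top left $2\times2$ corner. For $(a,s)\in[0,1]^2$, let this corner be
\[
\begin{pmatrix}a&b\\ b&1-a\end{pmatrix},\qquad b=s\sqrt{a(1-a)},
\]
and let $B$ be the same corner of the output. On the boundary of the square the input is diagonal or has rank one, so it is fixed by $F$. Define
\[
\psi(a,s)=\big(B_{11}-B_{22},\ B_{12}+B_{21}-\min\{B_{11},B_{22}\}\big).
\]
The first coordinate is $-1$ at $a=0$ and $1$ at $a=1$. The second is non-positive at $s=0$ and non-negative at $s=1$. By the Poincar\'e--Miranda theorem, $\psi$ vanishes at some input $M$.

At that input, $B_{11}=B_{22}=B_{12}+B_{21}$. If this value were positive, both diagonal entries would belong to one block. That would give $B_{12}B_{21}=B_{11}^2$ and hence $B_{12}+B_{21}\ge2B_{11}$, a contradiction. So $B=0$, and the error is at least $\|M\|^2>0$.

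The corner of $M$ is positive semidefinite. Write its eigenvalues as $\lambda_1=\|M\|\cos\varphi$ and $\lambda_2=\|M\|\sin\varphi$, with $\varphi\in[0,\pi/4]$. Its best rank-one approximation is non-negative and has error $\|M\|^2\sin^2\varphi$. Its diagonal part has error $2b^2\le(\lambda_1-\lambda_2)^2/2=\|M\|^2\sin^2(\pi/4-\varphi)$. Thus $\opt_k(M)\le\tau\|M\|^2$, and $C\ge1/\tau$.
\end{proof}

\section{Small Inner Dimensions}\label{sec:rank}
When the number of blocks is limited, a continuous algorithm must also choose among blocks of equal size.
\begin{theorem}\label{thm:rank}
Let $1\le k\le\ell<\min\{m,n\}$ and $\rho=\frac{\ell+1}{\ell+1-k}$.
\begin{enumerate}
\item There is an $O(\sqrt\rho)$-Lipschitz map into $\cB_\ell$ with ratio $\rho+1062$ against $\cB_k$. It is computable in polynomial time in the sense of Theorem~\ref{thm:main}.
\item A continuous map into $\cB_\ell$ with ratio $C$ against $\cB_k$ has $C\ge\rho/2$. If $\ell=k$, then $C\ge k$.
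\end{enumerate}
\end{theorem}
We have not optimized the additive constant. By the triangle inequality, an $L$-Lipschitz map that fixes $\cB_k$ has ratio at most $(1+L)^2$. So part 2 shows that the order of the Lipschitz constant in part 1 is also optimal.

The algorithm starts from $B=F(M)$ with $\varepsilon=1/6$, for which the ratio in Theorem~\ref{thm:main} is at most $7$. Let $B_s$ be the blocks of $B$, and put $\sigma_s=\|B_s\|$ and $E=M-B$. A \emph{line} is a row or a column, and $B_\lambda,E_\lambda$ denote restrictions to a line $\lambda$. We first discount each block by the error around it:
\begin{equation}\label{eq:discount}
e_s^2=\sum_{\lambda\text{ a line of }B_s}\min\{\|B_\lambda\|,\|E_\lambda\|\}^2,\qquad y_s=(\sigma_s-8e_s)_+.
\end{equation}
Let $\tail_k(\vy)$ be the sum of the squares of all but the $k$ largest entries of $\vy$. The output is
\[
\hat B=\sum_s(y_s-\nu)_+\frac{B_s}{\sigma_s},\qquad\text{where }\nu=\Big(\frac{\tail_k(\vy)}{\ell+1-k}\Big)^{1/2}.
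\]
At most $\ell$ entries of $\vy$ exceed $\nu$, so $\hat B\in\cB_\ell$. The purpose of the discount is the following inequality, proved in Appendix~\ref{app:tail}. It lets us avoid multiplying $\rho$ by the ratio of $F$.
\begin{lemma}\label{lm:tail}
$\opt_k(M)\ge\opt(M)+\tail_k(\vy)$.
\end{lemma}
The proof of Theorem~\ref{thm:rank} is in Appendix~\ref{app:rank}.

\appendix
\section{Proof of Fact~\ref{fact:projection}}\label{app:projection}
\begin{proof}
Adding the first-order optimality conditions for $z$ and $z'$ gives
\[
\sum_\alpha\big\langle w_\alpha^2(c_\alpha-z_\alpha)-w_\alpha'^2(c'_\alpha-z'_\alpha),\ z_\alpha-z'_\alpha\big\rangle\ge0.
\]
The left argument of each inner product equals $\bar w_\alpha^2\big((c_\alpha-c'_\alpha)-(z_\alpha-z'_\alpha)\big)+\xi_\alpha$, where $\xi_\alpha$ is $w_\alpha^2-w_\alpha'^2$ times either $c_\alpha-z_\alpha$ or $c'_\alpha-z'_\alpha$. Thus $\|\xi_\alpha\|\le2\Gamma\bar w_\alpha|w_\alpha-w'_\alpha|$, and
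\[
\sum_\alpha\bar w_\alpha^2\|z_\alpha-z'_\alpha\|^2\le\sum_\alpha\big(\bar w_\alpha\|c_\alpha-c'_\alpha\|+2\Gamma|w_\alpha-w'_\alpha|\big)\,\bar w_\alpha\|z_\alpha-z'_\alpha\|.
\]
The claim follows from the Cauchy--Schwarz and triangle inequalities.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}, Part 2}\label{app:single}
\begin{proof}
We may assume $n>2\ell$. We use the parametrization of \citet{hr}. Given $\xi\in S^{2\ell}$, cut $[0,n]$ into $2\ell+1$ consecutive intervals of lengths $n\xi_j^2$, and give the $j$-th interval the sign of $\xi_j$. Let $y_i(\xi)\in[-1,1]$ be the integral of this sign function over $[i-1,i]$. The map $\xi\mapsto\vy(\xi)$ is continuous and odd, and all but at most $2\ell$ coordinates of $\vy(\xi)$ equal $\pm1$.

Let $M(\xi)$ have columns $(1,\theta(1+y_i(\xi)))$ for a small $\theta>0$. Rounding each $y_i$ to $\pm1$ gives a matrix in $\cS_2$ with error at most $2\ell\theta^2$. So the algorithm has error at most $2\ell C\theta^2$, which is less than $1$ for small $\theta$. All output columns then have a positive first coordinate. Their slopes form a vector $\vs(\xi)\in\R^n$ that is continuous in $\xi$ and has at most $\ell$ distinct entries.

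Differences of two such vectors lie in finitely many subspaces of dimension at most $2\ell$. A generic linear map $\R^n\to\R^{2\ell}$ is injective on each of these subspaces. Composing it with $\vs$ and applying the Borsuk--Ulam theorem, we find $\xi$ with $\vs(\xi)=\vs(-\xi)$.

For at least $n-2\ell$ indices $i$, the $i$-th columns of $M(\xi)$ and $M(-\xi)$ are $(1,0)$ and $(1,2\theta)$ in some order. In their first two coordinates, the corresponding output columns lie on one line through the origin. Their two errors therefore add up to at least the smaller eigenvalue of the Gram matrix of $(1,0)$ and $(1,2\theta)$. This eigenvalue is at least the determinant divided by the trace, which is $2\theta^2/(1+2\theta^2)$. Hence
\[
4\ell C\theta^2\ge(n-2\ell)\frac{2\theta^2}{1+2\theta^2},
\]
and we let $\theta\to0$.
\end{proof}

\section{Proof of Lemma~\ref{lm:pair}}\label{app:pair}
\begin{proof}
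Use \eqref{eq:local} with $I=\{i,j\}$, and put $p=p_{ij}$. Let $X$ be the matrix of the one-part partition, and let $X_i,X_j$ be the matrices of the two-part partition. The largest eigenvalues of $D_i+D_j$ and $D_i-D_j$ are $1+\cos\theta$ and $\sin\theta$. Since $X_j\preceq(1-p)\Id-X_i$,
\begin{align*}
2-t_i-t_j&=\langle X,D_i+D_j\rangle+\langle X_i,D_i\rangle+\langle X_j,D_j\rangle\\
&\le p(1+\cos\theta)+(1-p)+\langle X_i,D_i-D_j\rangle\le1+p\cos\theta+(1-p)\sin\theta.
\end{align*}
If $\theta<\pi/4$, this gives $1-\cos\theta\le t_i+t_j$. In all cases, $t_i,t_j<\tau$ gives
\[
p\cos\theta+(1-p)\sin\theta>1-2\tau=\frac1{\sqrt2}\ge\frac{\cos\theta+\sin\theta}2.
\]
That is, $(p-1/2)(\cos\theta-\sin\theta)>0$, which proves the remaining claims.
\end{proof}

\section{Proof of Lemma~\ref{lm:transitive}}\label{app:transitive}
\begin{proof}
We may assume that $i,j,l$ are distinct and $m\ge2$. Use \eqref{eq:local} with $I=\{i,j,l\}$. Discard the partitions with $p_\pi=0$, and put $Q_{\pi,J}=X_{\pi,J}/p_\pi$. For a unit vector $\vd\in\R^m$, define
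\[
g(\vd)=2\sum_\pi p_\pi\sum_{J\in\pi}\big(2\vd^\top Q_{\pi,J}\vd-1\big)_+^2-1.
\]
Keeping only the part $\pi(i)$ and applying Jensen's inequality, we get
\[
g(\vd_i)\ge2(1-2t_i)^2-1>2(1-2\tau)^2-1=0.
\]
In the same way, $g(\vd_j)>0$ and $g(\vd_l)>0$.

We claim that along every great circle $\vd(s)$, parametrized by arc length, $g$ is continuously differentiable and piecewise smooth, with
\begin{equation}\label{eq:sturm}
g''+16g\le0
\end{equation}
on each piece. To see this, consider one matrix $Q=Q_{\pi,J}$. Its compression to the plane of the circle has eigenvalues $\lambda_1\ge\lambda_2\ge0$ with $\lambda_1+\lambda_2\le1$. Therefore
\[
u(s):=2\vd(s)^\top Q\vd(s)-1=a\cos(2s-\varphi)-\kappa
\]
for some phase $\varphi$, where $a=\lambda_1-\lambda_2\in[0,1]$ and $\kappa=1-\lambda_1-\lambda_2\ge0$. The function $u_+^2$ is continuously differentiable and piecewise smooth. We have $u'^2=4a^2-4(u+\kappa)^2$ and $u''=-4(u+\kappa)$. So wherever $u>0$,
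\[
(u^2)''+16u^2=8a^2-8(u+\kappa)^2-8u(u+\kappa)+16u^2\le8a^2\le8.
\]
Because $\sum_{J\in\pi}Q_{\pi,J}\preceq\Id$, at each $s$ at most one part of $\pi$ has $u>0$. Averaging over $\pi$ gives $g''+16g\le2\cdot8-16=0$, as claimed.

We draw two consequences.

\emph{(a) Two points where $g>0$ are never at angle exactly $\pi/4$.} Along an arc of length $\pi/4$, integration by parts gives
\[
4\big(g(0)+g(\pi/4)\big)=\int_0^{\pi/4}(g''+16g)\sin4s\,ds\le0.
\]

\emph{(b) If $g>0$ at both ends of an arc of length $\theta<\pi/4$, then $g>0$ on the whole arc.} Parametrize the arc by $[-\theta/2,\theta/2]$, where $w(s)=\cos4s$ is positive. By \eqref{eq:sturm}, $(g'w-gw')'=w(g''+16g)\le0$. So $(g/w)'=(g'w-gw')/w^2$ can change sign only from positive to negative, and $g/w$ attains its minimum at an endpoint.

Now move a point $\vd$ along the shortest arc from $\vd_j$ to $\vd_i$. By (b), $g(\vd)$ stays positive. The angle between $\vd$ and $\vd_l$ starts below $\pi/4$, and by (a) it never equals $\pi/4$. Hence $\angle(\vd_i,\vd_l)<\pi/4$.
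\end{proof}

\section{Proof of Lemma~\ref{lm:stable}}\label{app:stable}
\begin{proof}
Define $u_i=\gamma_ir_i$, $v_i=\gamma_i^2r_i$ and $Y_{hi}=\gamma_i\chi_{hi}M_{hi}$. Primes refer to $(M',z')$, and we put $\Delta=\|M-M'\|+\dist(z,z')$.

We first show that
\begin{equation}\label{eq:uvY}
\|\vu-\vu'\|+\|\vv-\vv'\|+\|Y-Y'\|=O(\Delta/\eta).
\end{equation}
Let $\bar r_i=\max\{r_i,r_i'\}$ and $\kappa_i=\bar r_i|\gamma_i-\gamma'_i|$. Since $t_i=1-\langle P_i,D_i\rangle$ and $\|P_i\|,\|D_i\|\le1$, inequality \eqref{eq:direction} gives
\[
\kappa_i\le\eta^{-1}\big(\bar r_i\|P_i-P'_i\|+\sqrt2\|\vm_i-\vm_i'\|\big).
\]
Both $|u_i-u_i'|$ and $|v_i-v'_i|$ are at most $\|\vm_i-\vm'_i\|+2\kappa_i$. The $i$-th column of $Y-Y'$ has norm at most
\[
\|\vm_i-\vm_i'\|+\kappa_i+\eta^{-1}\Big(\sum_h\max\{M_{hi},M'_{hi}\}^2(x_{hi}-x'_{hi})^2\Big)^{1/2}.
\]
Summing squares over $i$ proves \eqref{eq:uvY}.

Next we compare the groups. A survivor $i$ of $(M,z)$ has $r_i>0$ and $t_i<\tau$. For small $\Delta$, the pair $(\vd_i',P'_i)$ is close to $(\vd_i,P_i)$, so $i$ also survives in $(M',z')$. No two survivors of $(M,z)$ are at angle $\pi/4$, so for small $\Delta$ they are grouped in the same way in both runs. A column that survives only in $(M',z')$ has $u_i=v_i=0$, and its column of $Y$ is zero. Consequently, on the columns of any group $J$ of $(M',z')$, the two outputs are
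\[
\Phi_J=\frac{Y_J\vu_J\vv_J^\top}{\|\vu_J\|^2}\qquad\text{and}\qquad\Phi'_J=\frac{Y'_J\vu'_J\vv_J'^\top}{\|\vu'_J\|^2},
\]
where $\Phi_J=0$ if $\vu_J=\bm0$. Outside these groups, both outputs are zero.

Fix $J$ and drop the subscript. Put $N=\|\vu\|$ and $N'=\|\vu'\|$, so that $\|Y\|,\|\vv\|\le N$ and $\|Y'\|,\|\vv'\|\le N'$. We claim that
\begin{equation}\label{eq:Phi}
\|\Phi-\Phi'\|\le\|Y-Y'\|+3\|\vu-\vu'\|+\|\vv-\vv'\|.
\end{equation}
By symmetry, assume $N\le N'$. If $N=0$, then $\|\Phi'\|\le\|Y'\|=\|Y-Y'\|$. Otherwise,
\[
\Phi-\Phi'=(Y-Y')\frac{\vu'}{N'}\frac{\vv'^\top}{N'}+Y\Big(\frac\vu N-\frac{\vu'}{N'}\Big)\frac{\vv'^\top}{N'}+Y\frac\vu N\Big(\frac\vv N-\frac{\vv'}{N'}\Big)^\top.
\]
The three terms have norms at most $\|Y-Y'\|$, $\|\vu-\vu'\|+(N'-N)$ and $\|\vv-\vv'\|+(N'-N)$. As $N'-N\le\|\vu-\vu'\|$, this proves \eqref{eq:Phi}. The groups are disjoint, so summing the squares of \eqref{eq:Phi} and using \eqref{eq:uvY} completes the proof.
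\end{proof}

\section{Proof of Lemma~\ref{lm:tail}}\label{app:tail}
\begin{proof}
Call a family of rectangles $U_j\times V_j$ \emph{disjoint} if no two share a row or a column. A non-negative matrix has a non-negative best rank-one approximation, by the Eckart--Young and Perron--Frobenius theorems. Hence $\|M\|^2-\opt_k(M)$ is the maximum of $\sum_j\|M[U_j,V_j]\|_\op^2$ over disjoint families of $k$ possibly empty rectangles. The same holds for $\opt(M)$, with no limit on the number of rectangles. We will take an optimal family for $k$ and improve it by adding rectangles.

\emph{Cores.} A line $\lambda$ of $B_s$ is a \emph{core line} if $\|E_\lambda\|\le\|B_\lambda\|$. Let $S_s$ and $T_s$ be the sets of core rows and core columns. Write $e_s^2=f_s^2+g_s^2$, where $f_s^2$ is the contribution of the core lines to \eqref{eq:discount}. The matrix $E$ has norm at most $f_s$ on the union of the core lines. The matrix $B_s$ has rank one and has norm at most $g_s$ outside $S_s\times T_s$. Therefore
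\begin{equation}\label{eq:core}
\|M[S_s,T_s]\|\le\sigma_s+e_s,\qquad\|M[S_s,T_s]\|_\op\ge\sigma_s-\sqrt2e_s,\qquad o_s\le\sqrt2e_s,
\end{equation}
where $o_s$ is the norm of the entries of $M$ that lie in a core line of $B_s$ but outside $S_s\times T_s$.

\emph{The new family.} We may assume $\vy\ne\bm0$. Let $(U_j\times V_j)_{j\le k}$ be an optimal family, and put $d_{sj}=\|M[U_j\cap S_s,V_j\cap T_s]\|_\op$. For each $j$, let $s(j)$ maximize $d_{sj}$ among the indices $s$ with $y_s>0$. Let $Z$ consist of the indices with $y_s>0$ other than $s(1),\dots,s(k)$. Then $\sum_{s\in Z}y_s^2\ge\tail_k(\vy)$.

Obtain $U'_j$ and $V_j'$ from $U_j$ and $V_j$ by deleting the core lines of all $s\in Z$. The rectangles $U'_j\times V'_j$, together with $S_s\times T_s$ for $s\in Z$, form a disjoint family.

\emph{The loss in one rectangle.} Fix $j$, and put $\omega=\|M[U_j,V_j]\|_\op$ and $\omega'=\|M[U'_j,V'_j]\|_\op\le\omega$. Write $M[U_j,V_j]=N+O$. Here $N$ keeps the entries in $U'_j\times V'_j$ and in the rectangles $(U_j\cap S_s)\times(V_j\cap T_s)$ for $s\in Z$, and $O$ keeps the rest. Since $\omega'\ge d_{s(j)j}\ge d_{sj}$ for $s\in Z$, we have $\|N\|_\op=\omega'$.

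Let $O_s^{\rm r}$ and $O_s^{\rm c}$ be the restrictions of $O$ to the rows $S_s$ and to the columns $T_s$, and put $o_{sj}^2=\|O_s^{\rm r}\|^2+\|O^{\rm c}_s\|^2$. Let $\va,\vb$ be top unit left and right singular vectors of $N+O$. Let $\va_s,\vb_s$ be their restrictions to $S_s$ and $T_s$, and put $w_s=(\|\va_s\|^2+\|\vb_s\|^2)^{1/2}\le\sqrt2$. The singular vector equations give
\[
\omega\|\va_s\|\le d_{sj}\|\vb_s\|+\|O_s^{\rm r}\|,\qquad\omega\|\vb_s\|\le d_{sj}\|\va_s\|+\|O_s^{\rm c}\|,
\]
so $\omega w_s\le\sqrt2d_{sj}+o_{sj}$. Every non-zero entry of $O$ lies in a core line of some $s\in Z$. Hence $\omega=\va^\top(N+O)\vb\le\omega'+\sum_{s\in Z}o_{sj}w_s$, and
\begin{equation}\label{eq:loss}
\omega^2-\omega'^2\le2\omega(\omega-\omega')\le\sum_{s\in Z}\big(2\sqrt2\,d_{sj}o_{sj}+2o_{sj}^2\big).
\end{equation}

\emph{Summing up.} By \eqref{eq:core}, we have $\sum_jd_{sj}^2\le(\sigma_s+e_s)^2$ and $\sum_jo_{sj}^2\le o_s^2\le2e_s^2$. By the Cauchy--Schwarz inequality, the sum of \eqref{eq:loss} over $j$ is at most $\sum_{s\in Z}(4\sigma_se_s+8e_s^2)$. Each new rectangle contributes at least $(\sigma_s-\sqrt2e_s)^2$. Using $e_s<\sigma_s/8$ for $s\in Z$, we conclude that
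\[
\opt_k(M)-\opt(M)\ge\sum_{s\in Z}\big(\sigma_s^2-(4+2\sqrt2)\sigma_se_s-6e_s^2\big)\ge\sum_{s\in Z}\sigma_s(\sigma_s-8e_s)\ge\sum_{s\in Z}y_s^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
\begin{proof}[Proof of part 1]
Each entry lies in two lines, so $\sum_se_s^2\le2\|E\|^2$. Also, $\sum_s\min\{y_s,\nu\}^2\le k\nu^2+\tail_k(\vy)=\rho\tail_k(\vy)$. By the triangle inequality,
\[
\|M-\hat B\|\le(1+8\sqrt2)\sqrt{7\opt(M)}+\sqrt{\rho\tail_k(\vy)}.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lm:tail} now give
\[
\|M-\hat B\|^2\le\big(7(1+8\sqrt2)^2+\rho\big)\opt_k(M)\le(\rho+1062)\opt_k(M).
\]

For the Lipschitz bound, note that $\hat B$ is a function of the pair $(M,B)$. Fix this pair, let $(M',B')$ be a nearby pair with $B'\in\cB$, and put $\Delta=\|M-M'\|+\|B-B'\|$. Positive entries stay positive, so each block of $B$ lies within one block of $B'$. Two different blocks of $B$ give a non-zero $2\times2$ minor, which stays non-zero, so they lie within different blocks of $B'$. We may thus index both families by the blocks of $B'$, setting $B_s=0$ and $\sigma_s=e_s=y_s=0$ where needed. Then $\sum_s\|B_s-B'_s\|^2=\|B-B'\|^2$.

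A line of $B_s'$ that is not a line of $B_s$ is zero in $B$. So $e_s$ and $e'_s$ can both be computed over the lines of $B'_s$, which gives
\[
\sum_s(e_s-e'_s)^2\le2\|B-B'\|^2+2\|E-E'\|^2.
\]
Therefore $\|\vy-\vy'\|=O(\Delta)$. The function $\sqrt{\tail_k}$ is the distance to the $k$-sparse vectors, so $|\nu-\nu'|\le\|\vy-\vy'\|/\sqrt{\ell+1-k}$. Put $c_s=(y_s-\nu)_+$. At most $2\ell$ coordinates are non-zero in $\vc$ or $\vc'$, so
\[
\|\vc-\vc'\|\le\|\vy-\vy'\|+\sqrt{2\ell}\,|\nu-\nu'|=O(\sqrt\rho\,\Delta).
\]
Since $c_s\le\sigma_s$, the $s$-th output blocks differ by at most $|c_s-c'_s|+2\|B_s-B'_s\|$. Hence $\|\hat B-\hat B'\|=O(\sqrt\rho\,\Delta)$. Theorem~\ref{thm:main} and Fact~\ref{fact:local} give the Lipschitz bound. Applying the same estimate along the path $\Round(M,\cdot)$ from $z$ to $\tilde z$ controls the effect of solving the relaxation to finite precision.
\end{proof}

\begin{proof}[Proof of part 2]
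We use diagonal inputs $M$, padded with zeros, and write $B$ for the output.

\emph{The bound $\rho/2$.} For $\vs$ in the standard simplex of $\R^{\ell+1}$, take $M=\diag(\vs)$. Let $\vb_j$ be the $j$-th column of $B$, and define
\[
\varphi_j(\vs)=\big(s_j/\sqrt2-\|s_j\ve_j-\vb_j\|\big)_+.
\]
If $\varphi_j>0$, then $\vb_j$ is non-zero and makes an angle less than $\pi/4$ with the coordinate vector $\ve_j$. Two such columns are not parallel, so at most $\ell$ of the $\varphi_j$ are positive. Also, $\varphi_j=0$ whenever $s_j=0$.

If $\varphi$ never vanished, then $\varphi/\sum_j\varphi_j$ would send each face of the simplex into itself and miss the interior. This contradicts Brouwer's theorem. So $\varphi(\vs)=\bm0$ for some $\vs$, and there $\|M-B\|^2\ge\|\vs\|^2/2$. Keeping the $k$ largest diagonal entries shows that $\opt_k(M)\le\|\vs\|^2/\rho$. Thus $C\ge\rho/2$.

\emph{The bound $k$ when $\ell=k$.} Fix $\delta\in(0,1)$, and let $T$ be large in terms of $C$, $k$ and $\delta$. For $\vs\in[0,T]^k$, put
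\[
\mu=\min_js_j,\qquad s_0=T\ramp(2-\mu),\qquad M=\diag(s_1,\dots,s_k,s_0).
\]
Then $\opt_k(M)\le\min\{\mu,s_0\}^2\le4$, so every entry of $B$ is within $2\sqrt C$ of the corresponding entry of $M$. For $j\le k$, define
\[
\varphi_j=B_{jj}-\sum_{l\le k,\ l\ne j}(B_{jl}+B_{lj}),\qquad\psi_j=\min\{\varphi_j,s_j\}-\delta.
\]
We have $\psi_j<0$ when $s_j=0$ and $\psi_j>0$ when $s_j=T$. By the Poincar\'e--Miranda theorem, $\psi$ vanishes at some $\vs$. There $B_{jj}\ge\varphi_j\ge\delta$ for all $j\le k$.

If two of these diagonal entries belonged to one block, then $B_{jl}+B_{lj}\ge2\min\{B_{jj},B_{ll}\}$, contradicting $\varphi_j,\varphi_l>0$. So they belong to $k$ different blocks, which are all the blocks of $B$. In particular, $\varphi_j=B_{jj}$. The entry $B_{k+1,k+1}$ is either zero or belongs to the block of some $B_{jj}$. In the latter case it equals $B_{j,k+1}B_{k+1,j}/B_{jj}\le4C/\delta$. Therefore $s_0\le4C/\delta+2\sqrt C<T$, which means that $\mu>1$.

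Now $\psi_j=0$ forces $B_{jj}=\delta$ for every $j\le k$. Hence
\[
C\mu^2\ge C\opt_k(M)\ge\|M-B\|^2\ge k(\mu-\delta)^2\ge k(1-\delta)^2\mu^2.
\]
Letting $\delta\to0$ gives $C\ge k$.
\end{proof}
\end{document}
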